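# Tight Approximation Ratios for Pricing Collaborating Submodular Buyers with Bounded Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller of indivisible items faces $n$ buyers who have monotone submodular valuations and unlimited budgets, and who collaborate to maximize their total utility. The optimal pricing problem asks for item prices, together with a set that the buyers demand at these prices, so as to maximize the payment. Maehara et al. (2017) gave a $(1-\kappa)$-approximation for valuations of curvature at most $\kappa$. We ask how the best achievable ratio depends on the number of buyers.

Fix $n\ge2$ and $0<\kappa<1$, put $z=n(1-\kappa)$, and allow polynomially many value and demand queries to the individual buyers. We show that the best ratio is exactly $1-\kappa$ if $z\ge1$, and is $\Theta\big(1/(n\ln(e/z))\big)$ otherwise. For valuations given by circuits, no polynomial-time algorithm has a constant ratio above $\max\{1-\kappa,1/n\}$ unless NP = RP. In contrast, a seller who only posts prices, without naming the demanded set, can achieve the ratio $1/(1+\ln\frac1{1-\kappa})$ in expectation for every $n$.

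## 1 Introduction

### 1.1 Background and motivation

Maehara, Kawase, Sumita, Tono, and Kawarabayashi (2017) introduced a pricing problem for *collaborating buyers*, such as the divisions of one company. The buyers purchase a set of items together and then divide it in the most valuable way. The seller must output prices and a set that is *stable*, meaning that the buyers prefer no other set.

The best division is hard to compute, so the seller does not know what an item will be worth to the group. The algorithm of Maehara et al. responds cautiously. It charges for each item no more than the item would be worth to one buyer who already held all the other items on sale. This guarantees stability and a $1-\kappa$ fraction of the optimal profit, where $\kappa$ bounds the curvatures.

Such caution looks wasteful, because $n$ buyers share the items and a typical buyer holds only a $1/n$ fraction of them. Moreover, a division within a factor $1-1/e$ of the best can be computed for every $n$ (Vondrák 2008). We therefore ask: *can an efficient seller charge for the fact that the buyers share the items?*

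### 1.2 Our contributions

We show that in the worst case he cannot. Theorem 2 determines the best ratio achievable with polynomially many value and demand queries to the individual buyers, for fixed $n\ge2$ and $0<\kappa<1$.

- If $\kappa\le1-1/n$, the best ratio is exactly $1-\kappa$. In particular, the guarantee of Maehara et al. is optimal already for two buyers when $\kappa\le1/2$.
- If $\kappa>1-1/n$, we determine the best ratio up to an absolute constant factor. It is at most $1/n$. As $\kappa\to1$ with $n$ fixed, Algorithm 1 improves on $1-\kappa$ by an unbounded factor.

The hardness results allow randomization and exponentially many queries. They also allow the output to violate stability by a sufficiently small constant factor (Theorems 5 and 10). The barrier $\max\{1-\kappa,1/n\}$ persists for valuations given by circuits, unless NP = RP (Theorem 6).

The difficulty lies in predicting the group's choice. A simple random price vector does strictly better than $1-\kappa$, with no dependence on $n$, if the seller need not name the demanded set (Proposition 4). All proofs are in the Appendix.

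### 1.3 Related work

The closest work is that of Maehara et al. (2017). Besides their algorithm, they proved that finding an exact optimum is NP-hard and needs exponentially many value queries, even for one buyer. We know of no earlier bound on the approximability of their problem that grows with the number of collaborating buyers.

Balcan, Blum, and Mansour (2008) showed that a random uniform price extracts a logarithmic fraction of the welfare. Proposition 4 is a curvature version of their argument. A similar logarithm appears in the pricing of a divisible item (Caragiannis, Jiang, and Kerentzis 2020).

Feldman, Gravin, and Lucier (2015) showed that for *non-collaborating* submodular buyers, stable outcomes with good welfare need not exist. In our setting good stable outcomes exist but cannot be found. We borrow their idea of setting a preference for whole blocks of items against a preference for a piece of every block.

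Hiding a random partition in a submodular function is the method of Mirrokni, Schapira, and Vondrák (2008) and Vondrák (2013). There the hidden partition raises the optimum. In our main construction it is used to destabilize the algorithm's output, and it is also hidden from demand queries. The passage from oracles to circuits follows Dobzinski and Vondrák (2012). The geometric scales in Section 5 are in the spirit of the hardness of unique coverage (Demaine et al. 2008).

## 2 Preliminaries

In this section, we fix the notation and state the main theorem.

### 2.1 Submodular function and curvature

Let $V$ be a set of $m$ items. A *valuation* is a monotone nondecreasing submodular function $g:2^V\to\mathbb R$ with $g(\emptyset)=0$. We write $g(x\mid S)=g(S\cup x)-g(S)$ for the *marginal* of $x\notin S$. The valuation has *curvature at most* $\kappa$ if $g(x\mid V\setminus x)\ge(1-\kappa)g(x)$ for all $x\in V$.

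### 2.2 Optimal pricing problem

The buyers have valuations $f_1,\dots,f_n$. Their *aggregated valuation* is
$$f(X)=\max\Big\{\sum_{i}f_i(X_i)\ :\ (X_1,\dots,X_n)\text{ is a partition of }X\Big\},$$
and a maximizing partition is called *optimal*.

A price vector is $p\in(\mathbb R\cup\{+\infty\})^V$, and $p(X)=\sum_{x\in X}p(x)$. For $0<\alpha\le1$, a pair $(p,X)$ is *$\alpha$-stable* if
$$f(X)-p(X)\ge\alpha f(Y)-p(Y)\qquad(Y\subseteq V).$$
It is *stable* if it is $1$-stable. Its *profit* is $p(X)$. We denote by $\mathrm{OPT}$ the largest profit of a stable pair. Taking $Y=\emptyset$ shows that $\mathrm{OPT}\le f(V)$.

**Lemma 1.**

(a) If $p(x)\le\max_if_i(x\mid X\setminus x)$ on $X$ and $p=+\infty$ elsewhere, then $(p,X)$ is stable.

(b) If $(p,X)$ is $\alpha$-stable and $(X_1,\dots,X_n)$ is an optimal partition of $X$, then every $Z\subseteq X$ satisfies
$$p(Z)\le\sum_i\big(f_i(X_i)-f_i(X_i\setminus Z)\big)+(1-\alpha)f(V).$$

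### 2.3 Queries and approximation ratio

A *value query* returns $f_i(S)$. A *demand query* returns a maximizer of $f_i(S)-p(S)$. Ties are broken by taking the first maximizer in a fixed linear order on $2^V$, which may be arbitrary.

An algorithm has *ratio* $\rho$ if, on every instance, it outputs with probability at least $2/3$ a stable pair of profit at least $\rho\,\mathrm{OPT}$. Let $\rho^*(n,\kappa)$ be the supremum of the ratios achievable with polynomially many queries in $m$, on instances with $n$ buyers and curvatures at most $\kappa$.

**Theorem 2.** Let $n\ge2$, $0<\kappa<1$, and $z=n(1-\kappa)$. If $z\ge1$, then $\rho^*(n,\kappa)=1-\kappa$. If $z<1$, then
$$\frac1{2n\ln(e/z)}\ \le\ \rho^*(n,\kappa)\ \le\ \min\Big\{\frac1n,\ \frac{60}{n\ln(e/z)}\Big\}.$$

## 3 Pricing algorithms

In this section, we give the algorithmic half of Theorem 2. Let $a(x)=\max_if_i(x)$. We discard items with $a(x)=0$. By Lemma 1(a), any set $X$ can be sold for
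$$H(X)=\sum_{x\in X}\max_if_i(x\mid X\setminus x).$$
Algorithm 1 searches for a set with large $H$. Its second step is a weighted form of the ascending heuristic that Maehara et al. used as an experimental baseline.

**Algorithm 1** (pricing for collaborating buyers).

1. Give each item in turn to a buyer with the largest current marginal for it. Let $(S_1,\dots,S_n)$ be the resulting partition.
2. For each $i$, start from $Y=S_i$ and repeatedly delete an item that minimizes $f_i(x\mid Y\setminus x)/a(x)$.
3. Among $V$, the singletons, and all sets $Y$ met in Step 2, choose $X$ with the largest $H(X)$.
4. Return $X$ with $p(x)=\max_if_i(x\mid X\setminus x)$ on $X$ and $p=+\infty$ elsewhere.

**Theorem 3.** Algorithm 1 makes $O(nm^2)$ value queries and returns a stable pair. If the curvatures are at most $\kappa$, its profit is at least $(1-\kappa)f(V)$ and at least $f(V)/(2n\ln(em))$. If $0<z=n(1-\kappa)\le1$, its profit is also at least $f(V)/(2n\ln(e/z))$.

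The dependence on $n$ disappears if the group reveals its own choice.

**Proposition 4.** Let the curvatures be at most $\kappa<1$. There is a distribution of $\tau\in[1-\kappa,1]$, depending only on $\kappa$, under which the prices $\tau a$ yield expected payment $f(V)/(1+\ln\frac1{1-\kappa})$. Here ties are broken in the seller's favor.

## 4 Hardness of predicting the demand

In this section, we prove the two theorems below. In both, $n\ge2$, $0<\kappa\le1$, and $\rho>\max\{1-\kappa,1/n\}$ are fixed, and all instances have $n$ buyers with curvatures at most $\kappa$.

**Theorem 5.** There are $c>0$ and $\alpha<1$ such that the following holds for infinitely many $m$. For every randomized algorithm making at most $e^{cm}$ value and demand queries, there is an instance on which it outputs an $\alpha$-stable pair of profit at least $\rho\,\mathrm{OPT}$ with probability at most $e^{-cm}$.

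**Theorem 6.** Suppose that the valuations are given by Boolean circuits that evaluate them. Unless NP = RP, no randomized polynomial-time algorithm has ratio $\rho$.

The idea is to hide a small class $B_i$ of items for each buyer $i$, and a much smaller set $W$ of *marked* items. Each buyer gets a slight reward for avoiding the classes of the others. Whichever set $X$ the seller offers, the group then gives almost all of $X\cap B_i$ to buyer $i$. A buyer who holds this sample of $X$ values a marked item as if he held all of $X$. The seller cannot locate the marked items, so he must keep almost every price that low.

**Parameters.** A *profile* is a $C^2$ function $\phi$ on $[0,2]$ with $\phi(0)=0$, $\phi'>0$, and $\phi''<0$. Put
$$r(\phi)=\max_{0\le t\le1}t\phi'(t).$$
Up to rounding, $r(\phi)m$ is the optimal profit from a single buyer with valuation $m\phi(|S|/m)$.

Fix a profile $\phi$ and $\varepsilon>0$. We choose negative powers of two
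$$\delta,\quad 1/q,\quad \nu,\quad \beta,\quad \gamma,\quad \omega,\quad \eta,\quad 1-\alpha$$
in this order, each sufficiently small in terms of $n,\phi,\varepsilon$ and its predecessors. Finally, $m$ is any sufficiently large multiple of $q$.

**The visible valuation.** Divide $V$ into $q$ *blocks* of equal size, and let $h=\lceil2\nu m/q\rceil$. With $T$ ranging over the blocks, define
$$K(S)=\sum_T\Big(5\min\{|S\cap T|,h\}+\frac qm|S\cap T|^2\Big)+2q|S|-\frac qm|S|^2,$$
$$g(S)=m\phi(|S|/m)+\beta K(S).$$
The convex terms of $K$ make the reward too costly for a lone buyer to collect. The capped terms give every buyer a share of each well-stocked block, so the group can collect the reward by trading within blocks.

**The hidden valuations.** A *labeling* consists of disjoint sets $B_1,\dots,B_n,W\subseteq V$. In a *random labeling*, each item independently joins each $B_j$ with probability $\nu$, joins $W$ with probability $\omega$, and otherwise stays unlabeled. A set $S$ is *balanced* if, for all blocks $T$ and all $j$,
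$$\big||S\cap T\cap B_j|-\nu|S\cap T|\big|\le\eta m,\qquad\big||S\cap T\cap W|-\omega|S\cap T|\big|\le\eta m.$$

Fix a piecewise polynomial $C^2$ function $\zeta$ with rational coefficients and breakpoints. We require that $\zeta=0$ on $(-\infty,\delta]$, that $0\le\zeta'\le1$, and that $\zeta'=1$ on $[2\delta,\infty)$. Then
$$y-2\delta\le\zeta(y)\le\max\{y,0\}.$$
For a buyer $i$ and a set $S$, put
$$t=\frac{|S\setminus W|}m,\qquad k=\frac{|S\cap W|}m,\qquad b_j=\frac{|S\cap B_j|}{\nu m},\qquad u=t+\zeta(b_i-t).$$
For a labeling in which $V$ is balanced, define $f_i(S)=mG_i+\beta K(S)$, where
$$G_i=\phi(t)+\gamma\sum_{j\ne i}\zeta(t-b_j)+\phi(u+k)-\phi(u).\tag{1}$$
We call the second term of (1) the *reward*.

The theorems follow from three lemmas, each of which assumes that $V$ is balanced.

**Lemma 7.** Each $f_i$ is a valuation with all marginals in $[\phi'(1),\phi'(0)+\varepsilon]$, and so is $g$. We have $f_i(S)=g(S)$ for balanced $S$, and $f_i(S)\ge m\phi(|S|/m)-\varepsilon m/n$ for all $S$.

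Given a price vector, sort each block by price, breaking ties in a fixed way. A *prefix* is an initial segment of a sorted block.

**Lemma 8.** Let $S_0$ be the answer to a demand query to $g$. If $S_0$ and all prefixes are balanced, then $S_0$ is also the answer to the same query to each $f_i$.

**Lemma 9.** Let $(p,X)$ be $\alpha$-stable for $f_1,\dots,f_n$, and let
$$P=\{x\in X: p(x)>\phi'(|X|/m)+\varepsilon/2\}.$$
If $X$ and $P$ are balanced, then $p(X)\le(r(\phi)+\varepsilon)m$.

## 5 Large curvature

In this section, we strengthen the bound $1/n$ when $\kappa$ is close to one. We make one visible valuation consistent with two hidden instances. In one of them a large profit is unstable, and in the other it is required.

**Theorem 10.** Let $n\ge2$ and $J\ge1$ be integers, and let $\kappa\le1$ satisfy $n2^{J+1}(1-\kappa)\le1$. There are $c>0$ and $\alpha<1$ such that, on instances with $n$ buyers and curvatures at most $\kappa$, no algorithm making at most $e^{cm}$ value and demand queries has a ratio $\rho>72/(nJ)$. This holds even if its output need only be $\alpha$-stable.

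## 6 Conclusion

Three questions remain. The first is the exact value of $\rho^*(n,\kappa)$ for $\kappa>1-1/n$. The second is whether the barrier $\max\{1-\kappa,1/n\}$ holds for arbitrary polynomial communication with the buyers. The third is whether it holds in the bipartite influence model studied by Maehara et al. Our hard valuations are not given in that form.

## References

- Balcan, M.-F.; Blum, A.; and Mansour, Y. 2008. Item pricing for revenue maximization. In *EC*.
- Caragiannis, I.; Jiang, Z.; and Kerentzis, A. 2020. Bounds on the revenue gap of linear posted pricing for selling a divisible item. arXiv:2007.08246.
- Demaine, E. D.; Feige, U.; Hajiaghayi, M.; and Salavatipour, M. R. 2008. Combination can be hard: Approximability of the unique coverage problem. *SIAM J. Comput.* 38(4).
- Dobzinski, S., and Vondrák, J. 2012. From query complexity to computational complexity. In *STOC*.
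- Feldman, M.; Gravin, N.; and Lucier, B. 2015. On welfare approximation and stable pricing. arXiv:1511.02399.
- Guruswami, V., and Sudan, M. 2000. List decoding algorithms for certain concatenated codes. In *STOC*.
- Lehmann, B.; Lehmann, D.; and Nisan, N. 2006. Combinatorial auctions with decreasing marginal utilities. *Games Econ. Behav.* 55(2).
- Maehara, T.; Kawase, Y.; Sumita, H.; Tono, K.; and Kawarabayashi, K. 2017. Optimal pricing for submodular valuations with bounded curvature. In *AAAI*. arXiv:1611.07605.
- Mirrokni, V.; Schapira, M.; and Vondrák, J. 2008. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *EC*.
- Valiant, L. G., and Vazirani, V. V. 1986. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47.
- Vondrák, J. 2008. Optimal approximation for the submodular welfare problem in the value oracle model. In *STOC*.
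- Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42(1).

## Appendix: Omitted proofs

### Proof of Lemma 1

(a) Only subsets of $X$ have finite price. Let $Y\subsetneq X$ and $x\in X\setminus Y$. In an optimal partition of $Y$, give $x$ to a buyer $i$ with $p(x)\le f_i(x\mid X\setminus x)$. Submodularity of $f_i$ gives $f(Y\cup x)-f(Y)\ge p(x)$. Hence the utility never decreases as $Y$ grows to $X$.

(b) Taking $Y=X\setminus Z$ in the definition gives $p(Z)\le f(X)-f(X\setminus Z)+(1-\alpha)f(V)$. Now use $f(X\setminus Z)\ge\sum_if_i(X_i\setminus Z)$. ∎

### Proof of Theorem 3

Stability follows from Lemma 1(a). There are $O(m)$ candidate sets, each costing $O(nm)$ queries.

Let $R$ be the profit. The candidate $V$ gives $R\ge(1-\kappa)a(V)\ge(1-\kappa)f(V)$. The singletons give $R\ge a(V)/m$.

Suppose that Step 2 deletes $x$ from $Y$. The minimum ratio is at most $1$. It is also at most the $a$-weighted average of the ratios, which is at most $H(Y)/a(Y)\le R/a(Y)$. Thus
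$$f_i(x\mid Y\setminus x)\le\int_{a(Y\setminus x)}^{a(Y)}\min\{1,R/y\}\,dy.$$
Summing over the deletions gives $f_i(S_i)\le\Lambda(a(S_i))$, where $\Lambda(v)=\int_0^v\min\{1,R/y\}\,dy$. The function $\Lambda$ is concave and nondecreasing, and $\Lambda(vR)=R\ln(ev)$ for $v\ge1$.

For submodular valuations, the greedy partition of Step 1 has at least half the optimal value (Lehmann, Lehmann, and Nisan 2006). Hence
$$f(V)\le2\sum_i\Lambda(a(S_i))\le2n\Lambda(a(V)/n).$$
The remaining claims follow from $a(V)/n\le mR$ and $a(V)/n\le R/z$. ∎

### Proof of Proposition 4

Let $U(\tau)=\max_Y(f(Y)-\tau a(Y))$, and let $R(\tau)$ be the payment at prices $\tau a$. The function $U$ is piecewise linear, with slope $-R(\tau)/\tau$ except at its breakpoints. Since $f\le a$, we have $U(1)=0$. By Lemma 1(a), $V$ is demanded at $\tau=1-\kappa$. Therefore
$$f(V)=R(1-\kappa)+U(1-\kappa)=R(1-\kappa)+\int_{1-\kappa}^1R(\tau)\frac{d\tau}\tau.$$
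Put mass $1$ at $1-\kappa$ and density $1/\tau$ on $[1-\kappa,1]$, and normalize. ∎

For Lemmas 7–9, write $\lambda=\min(-\phi'')>0$ and $L=\phi'(0)+\varepsilon$. Since $V$ is balanced, each block contains at most $2\omega m/q$ marked items, and every set satisfies
$$k\le2\omega,\qquad b_j\le3/2,\qquad\max\{t,b_i-2\delta\}\le u\le\max\{t,b_i\}.\tag{2}$$
In particular, (1) evaluates $\phi$ only on $[0,2]$.

### Proof of Lemma 7

For $x\in T\setminus S$, a direct calculation gives
$$K(x\mid S)=5\cdot\mathbf 1\big[|S\cap T|<h\big]+2q\big(1-|S\setminus T|/m\big).$$
Thus $K$ is a valuation. By the choice of $\beta$, the marginals of $\beta K$ lie in $[0,\varepsilon/8]$. This proves the claim about $g$.

Regard $G_i$ as a function of $(t,k,b_1,\dots,b_n)$. Adding an item $x$ moves this vector by $1/m$ times a fixed direction. Let $\partial_x$ be the derivative in that direction. The second differences of $mG_i$ are integrals of $\partial_x\partial_yG_i$, so submodularity follows once these derivatives are nonpositive.

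- If $x$ and $y$ are marked, then $\partial_x\partial_yG_i=\phi''(u+k)<0$.
- If only $x$ is marked, then $\partial_x\partial_yG_i=\phi''(u+k)\,\partial_yu\le0$. Indeed, $\partial_yu=1-\zeta'+\zeta'\,\partial_yb_i\ge0$, where $\zeta'$ is evaluated at $b_i-t$.
- If neither is marked, then
$$\begin{aligned}\partial_x\partial_yG_i={}&\phi''(t)+\gamma\sum_{j\ne i}\partial_x\partial_y\zeta(t-b_j)\\&+\big(\phi''(u+k)-\phi''(u)\big)\partial_xu\,\partial_yu+\big(\phi'(u+k)-\phi'(u)\big)\partial_x\partial_yu.\end{aligned}$$
The first term is at most $-\lambda$. The derivatives of $u$ and of $\zeta(t-b_j)$ are bounded in terms of $\delta$ and $\nu$. So the other terms tend to zero uniformly as $\gamma,\omega\to0$, and the sum is negative.

A balanced set satisfies $|t-b_j|\le2\omega+q\eta/\nu\le\delta/2$ for all $j$. Hence every set within one item of a balanced set satisfies $|t-b_j|\le\delta$. For such a set, the reward vanishes and $u=t$, so $G_i=\phi(t+k)$ and $f_i=g$.

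This applies to $\emptyset$, to $V$, and to all sets $\{x\}$ and $V\setminus x$. By submodularity, the marginals of $f_i$ lie between the extreme marginals of $g$. This gives monotonicity and the claimed range.

Finally, $f_i(S)\ge m\phi(t)\ge m\phi(|S|/m)-2\omega Lm$, and $2\omega L\le\varepsilon/n$. ∎

### Proof of Lemma 8

Let $p$ be the queried price vector, and let $U=g-p$ and $U^*=U(S_0)$. Since $u\ge t$ and $\phi$ is concave,
$$f_i(S)\le g(S)+\gamma m\sum_{j\ne i}\zeta(t-b_j)\le g(S)+n\gamma m.\tag{3}$$

We claim that $U(S)<U^*-n\gamma m$ whenever $S$ has a positive reward. Given the claim, (3) shows that $f_i(S)-p(S)\le U^*$ for all $S$, with equality only if $U(S)=U^*$. Equality holds at the balanced set $S_0$. Thus $S_0$ is also the first maximizer for $f_i$.

To prove the claim, let $S$ have finite price and $t-b_j>\delta$ for some $j$. For each block $T$, put
$$d_T=|S\cap T|-|S\cap T\cap B_j|/\nu.$$
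Then $\sum_Td_T>\delta m$ and $d_T\le m/q$. Hence more than $\delta q/2\ge2$ blocks satisfy $d_T>\delta m/(2q)$.

Consider such a block, and let $\Pi$ be its prefix of size $|S\cap T|$. Since $\Pi$ is balanced,
$$|\Pi\setminus S|\ge|\Pi\cap B_j|-|S\cap T\cap B_j|\ge\nu d_T-\eta m\ge\ell,\qquad\ell:=\Big\lceil\frac{\nu\delta m}{4q}\Big\rceil.$$
Choose sets $A_T^+\subseteq\Pi\setminus S$ and $A_T^-\subseteq(S\cap T)\setminus\Pi$ of size $\ell$. The sorting gives $p(A_T^+)\le p(A_T^-)$. Moreover, $|S\cap T|-\ell\ge d_T-\ell\ge h$, since $\nu$ is small compared with $\delta$.

For two such blocks $T$ and $T'$, let
$$S'=(S\cup A_T^+)\setminus A_{T'}^-,\qquad S''=(S\cup A_{T'}^+)\setminus A_T^-.$$
Both sets have size $|S|$ and the same capped terms in $K$ as $S$. Therefore
$$g(S')+g(S'')-2g(S)=4\beta q\ell^2/m,\qquad p(S')+p(S'')\le2p(S).$$
It follows that $U^*-U(S)\ge\beta\nu^2\delta^2m/(8q)$. This exceeds $n\gamma m$ by the choice of $\gamma$. ∎

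### Proof of Lemma 9

Let $s=|X|/m$, and let $(X_1,\dots,X_n)$ be an optimal partition of $X$. Write $t^i,k^i,b_j^i,u^i$ for the quantities of buyer $i$ and the set $X_i$. The main task is to prove
$$u^i\ge s-6n^3\delta\qquad(i=1,\dots,n).\tag{4}$$
For this we may assume $s\ge6n^3\delta$.

Differentiating (1) shows that adding or removing one unmarked item changes $mG_i-m\phi(t)$ by at most
$$\big(n\gamma+2\omega\max|\phi''|\big)/\nu\le\beta/5.\tag{5}$$

*Step 1: every buyer has at least $5n^2\delta m$ items.* Suppose that buyer $i$ has fewer. Some buyer $j$ has at least $6n^2\delta m$ items. Move an unmarked item from $j$ to $i$. The terms $m\phi(t)$ gain at least $\lambda(n^2\delta-2\omega-2/m)$. By (5), all other terms lose at most $\beta(6+2q)$, which is smaller. This contradicts optimality. In particular, $t^i>4n^2\delta$ for all $i$.

*Step 2: if some buyer has fewer than $h$ items of a block $T$, then $|X\cap T|\le nh$.* Suppose that buyer $i$ has fewer than $h$ items of $T$ while buyer $j$ has more than $h$. By Step 1, $|X_i|>qh$, so buyer $i$ has more than $h$ items of another block $T'$.

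A block has fewer than $h$ marked items. We can therefore exchange an unmarked item of $X_j\cap T$ for an unmarked item of $X_i\cap T'$. The sizes of the bundles and the terms $\phi(t)$ do not change. The capped terms of $K$ gain at least $5$, and its quadratic terms lose at most $2+2$. By (5), the total value increases by at least $\beta-4\beta/5>0$, a contradiction.

*Step 3: buyer $i$ has almost all of $X\cap B_i$.* Call a block *full* if every buyer has at least $h$ of its items. In a full block $T$, buyer $i$ has at least
$$h-2\omega m/q\ge\nu m/q+\eta m\ge|T\cap B_i|$$
unmarked items. So we can redistribute the unmarked items of $X\cap T$, keeping the number that each buyer holds, so that every buyer $i$ receives all of $X\cap T\cap B_i$.

Do this in all full blocks. Afterwards, buyer $i$ holds items of $B_j$, for $j\ne i$, only in blocks that are not full. By Step 2 and the balance of $X$, his new value of $b_j$ is at most
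$$\frac{q(\nu nh+\eta m)}{\nu m}\le3n\nu+\frac{q\eta}\nu\le\delta.$$
Thus each term $\zeta(t-b_j)$ in his new reward is at least $t^i-3\delta$.

The redistribution preserves $t^i$, $k^i$, and $K(X_i)$. The sum over the buyers of $\phi(u+k)-\phi(u)$ always lies in $[0,2\omega L]$. Optimality of the original partition therefore gives
$$\gamma\sum_i\sum_{j\ne i}\zeta(t^i-b_j^i)\ge\gamma\sum_i\sum_{j\ne i}(t^i-3\delta)-2\omega L.$$
Since $\zeta(t^i-b^i_j)\le t^i-\min\{b_j^i,t^i\}$, we obtain
$$\sum_i\sum_{j\ne i}\min\{b_j^i,t^i\}\le3n^2\delta+2\omega L/\gamma\le4n^2\delta.$$
By Step 1, each minimum must equal $b_j^i$.

The balance of $X$ gives $\sum_ib_j^i\ge s-\delta$. Hence $b_j^j\ge s-(4n^2+1)\delta$ for every $j$. Together with (2), this proves (4).

*Step 4: the profit.* Let $Z=P\cap W$. Removing marked items from $X_i$ changes only the variable $k$ in (1). Each removal thus lowers $f_i$ by at most $\phi'(u^i)+\varepsilon/8$. By (4) and the choice of $\delta$, this is at most $\phi'(s)+\varepsilon/4$. Lemma 1(b) and $f(V)\le Lm$ now give
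$$|Z|\big(\phi'(s)+\varepsilon/2\big)\le p(Z)\le|Z|\big(\phi'(s)+\varepsilon/4\big)+(1-\alpha)Lm.$$
Thus $|Z|\le4(1-\alpha)Lm/\varepsilon$.

Since $P$ is balanced, $|P|\le(|Z|+q\eta m)/\omega$. Applying Lemma 1(b) to $P$, we get
$$p(P)\le L|P|+(1-\alpha)Lm\le\varepsilon m/2$$
by the choice of $\eta$ and $\alpha$. Finally,
$$p(X\setminus P)\le sm\big(\phi'(s)+\varepsilon/2\big)\le\big(r(\phi)+\varepsilon/2\big)m.$$
Adding the two bounds proves the lemma. ∎

### Proof of Theorem 5

We first make an observation that holds for every profile. Fix the random choices of an algorithm that makes at most $Q$ queries. Run it on the *visible instance*, in which every buyer has valuation $g$, and let $(p,X)$ be its output.

Consider $V$, $X$, the set $P$ of Lemma 9, the sets in the value queries, and the answers and prefixes of the demand queries. There are at most $(m+1)Q+3$ nonempty sets among them, and none depends on the labeling. By Hoeffding's inequality, each is unbalanced under a random labeling with probability at most $2q(n+1)e^{-2\eta^2m}$. Lemmas 7–9 give the following.

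> $(\ast)$ If $Q\le e^{\eta^2m}$, then with probability $1-e^{-\Omega(m)}$ all of these hold: $V$ is balanced; the algorithm has the same output on $f_1,\dots,f_n$ as on the visible instance; and this output either is not $\alpha$-stable for $f_1,\dots,f_n$ or has profit at most $(r(\phi)+\varepsilon)m$.

Let $\rho_0=\max\{1-\kappa,1/n\}$. Choose a rational $\varepsilon\in(0,\kappa/3)$ with $\rho(1-5\sqrt\varepsilon)>\rho_0+3\varepsilon$. Take a profile with
$$\phi'(0)=1,\quad\phi'(1/n)>1-\varepsilon,\quad\phi'(1/n+\varepsilon)<1-\kappa+2\varepsilon,\quad\phi'(1)>(1-\kappa)(1+\varepsilon).$$
By approximation, we may take $\phi$ to be a polynomial with rational coefficients. Then $r(\phi)\le\rho_0+2\varepsilon$. By Lemma 7, the curvatures are at most $\kappa$.

Splitting $V$ evenly among the buyers and using Lemma 7, we get $f(V)\ge(1-3\varepsilon)m$. Also, $f(Y)\le(1+\varepsilon)|Y|$ for all $Y$. If the group demands $Y$ at the uniform price $1-\sqrt\varepsilon$, then comparing $Y$ with $V$ gives
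$$(\sqrt\varepsilon+\varepsilon)|Y|\ge(\sqrt\varepsilon-3\varepsilon)m.$$
Hence $\mathrm{OPT}\ge(1-\sqrt\varepsilon)|Y|\ge(1-5\sqrt\varepsilon)m$, and
$$\rho\,\mathrm{OPT}>(r(\phi)+\varepsilon)m.\tag{6}$$
The theorem follows from $(\ast)$ and (6), by averaging over the labelings in which $V$ is balanced. ∎

### Proof of Theorem 6

We use two published results.

- If a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of every formula that has exactly one, then NP = RP (Valiant and Vazirani 1986).
- For every fixed finite field $\mathbb F$ and every fixed $\eta'>0$, there are polynomial-time encodings $E:\{0,1\}^d\to\mathbb F^{m'}$, with $m'$ polynomial in $d$, that have the following property. Given a word, one can list in polynomial time all $w$ for which $E(w)$ agrees with it in at least $(1/|\mathbb F|+\eta')m'$ positions (Guruswami and Sudan 2000).

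Take the profile and constants of Theorem 5, and let $|\mathbb F|=1/\omega$ and $\eta'=\eta\omega$. Suppose that a formula has a unique satisfying assignment $w$. By padding, we may assume that $m'$ is large.

Let each block be a copy of the $m'$ positions, so that $m=qm'$. Reserve disjoint sets of symbols: $\nu/\omega$ symbols for each $B_j$, and one symbol for $W$. The codeword $E(w)$ then defines a labeling.

*Every unbalanced set $S$ reveals $w$.* Indeed, in some block $T$, some class or its complement exceeds its nominal share of $S\cap T$ by more than $\eta m$. Hence some symbol occurs more than $\omega|S\cap T|+\eta'm'$ times on $S\cap T$. Consider the word that has this symbol on $S\cap T$ and, on $T\setminus S$, the symbol most frequent there. It agrees with $E(w)$ in at least $(\omega+\eta')m'$ positions.

Let $\mathrm{Find}(S)$ try all blocks and all pairs of symbols, decode each resulting word, and test the candidates on the formula. It runs in polynomial time and returns $w$ whenever $S$ is unbalanced.

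The reduction first runs $\mathrm{Find}(V)$. If this fails, then $V$ is balanced, and we build a circuit for each buyer $i$. On input $S$, the circuit runs $\mathrm{Find}(S)$. If it obtains $w$, it evaluates $f_i(S)$ from the definition. Otherwise it outputs $g(S)$. By Lemma 7, this circuit computes $f_i$. It can be built from the formula in polynomial time, because $\phi$ and $\zeta$ are fixed piecewise polynomials with rational data.

Run the assumed algorithm on these circuits. If it succeeds, then (6) and Lemma 9 show that $X$ or $P$ is unbalanced. So $\mathrm{Find}(X)$ or $\mathrm{Find}(P)$ returns $w$. ∎

### Proof of Theorem 10

Let $\Gamma$ be a nondecreasing concave $C^2$ function with $\Gamma(y)=y$ on $[0,5/4]$ that is constant on $[3/2,\infty)$. Put $c_j=n2^j$ and
$$\phi_0(t)=2t-t^2/4,\qquad\phi(t)=\phi_0(t)+\sum_{j=1}^J\Gamma(c_jt).$$
Then $\phi$ is a profile with $\phi'(1)\ge1$ and $\phi'(0)+1\le n2^{J+1}$. For $t\le1$,
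$$t\phi'(t)\le2+\sum_{j:\,c_jt\le3/2}c_jt\le5.$$
Apply the construction of Section 4 with $\varepsilon=1$. The curvatures are at most $\kappa$, and $(\ast)$ holds with the profit bound $6m$.

We now define a second hidden instance. Let $C$ be a uniformly random subset of $V$. For a set $S$, put $y=|S\cap C|/m$ and $y'=|S\setminus C|/m$. Let $\theta_j(v)=\min\{c_jv,\,1+nv/4\}$, and give every buyer the valuation
$$g_C(S)=m\phi_0(y+y')+m\sum_{j=1}^J\Gamma\big(\theta_j(y)+\theta_j(y')\big)+\beta K(S).$$
A nondecreasing concave function of a monotone submodular function is submodular, so $g_C$ is indeed a valuation. Its marginals lie in $[1,\phi'(0)+1]$, so its curvature is at most $\kappa$.

Clearly $g_C\le g$. Call $S$ *even* if $|y-y'|\le1/(2c_J)$. We check that $g_C(S)=g(S)$ for even $S$, one $j$ at a time.

- If $\max\{y,y'\}\le1/c_j$, then $\theta_j(y)+\theta_j(y')=c_j(y+y')$.
- Otherwise $\min\{y,y'\}\ge1/(2c_j)$. Both $\theta_j(y)+\theta_j(y')$ and $c_j(y+y')$ are then at least $3/2$, where $\Gamma$ is constant.

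Since $g_C\le g$, an even answer to a demand query to $g$ is also the answer for $g_C$. A fixed set is even with probability $1-e^{-\Omega(m)}$. Hence, for small $c$, with probability $1-o(1)$ the set $V$ is even and the algorithm has the same output as on the visible instance.

If $V$ is even, then $m/3\le|C|\le2m/3$. Any partition of a set $Y\subsetneq C$ therefore has a part of size at most $m/n-1$. On $[0,1/n]$, each $\theta_j$ is at most $5/4$ and has slope at least $n/4$. So adding an item of $C\setminus Y$ to that part gains at least $nJ/4$. Selling $C$ at the uniform price $nJ/4$, with infinite prices elsewhere, is thus stable. This gives $\mathrm{OPT}\ge nJm/12$ and $\rho\,\mathrm{OPT}>6m$.

Let $\pi$ be the probability that the algorithm outputs a profit above $6m$ on the visible instance. Its average success probability is at most $\pi+o(1)$ on the instances $g_C$. By $(\ast)$, it is at most $1-\pi+o(1)$ on the instances of Section 4. For large $m$, these cannot both be at least $2/3$. ∎

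### Proof of Theorem 2

Theorem 3 gives both lower bounds on $\rho^*$, and Theorem 5 gives $\rho^*\le\max\{1-\kappa,1/n\}$. It remains to prove $\rho^*\le60/(n\ln(e/z))$ for $z<1$.

Let $J=\lfloor\log_2(1/z)\rfloor-1$, so that $\ln(e/z)\le1+(J+2)\ln2$. If $J\le71$, then $\ln(e/z)<60$, and the bound $1/n$ suffices. If $J\ge72$, then $\ln(e/z)\le3J/4$, and Theorem 10 gives
$$\rho^*\le\frac{72}{nJ}\le\frac{60}{n\ln(e/z)}.$$
∎
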